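# Optimal Relaxation and Local Extrapolation Rates for Finding Bias and Prestige in Trust Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a trust network, users score one another, and a score should count for less when its author is biased. Mishra and Bhattacharya compute bias and prestige by an iteration whose error bound halves with each sweep over the edges. We determine how far relaxation and extrapolation can lower this factor, measuring error in degree-weighted root mean square. Over-relaxation with parameter 32/25 converges at rate 9/25 on every network from every start, and no fixed parameter has a better worst-case rate. Extrapolation may combine all earlier iterates with scalar coefficients. Among runs whose iterates carry the signs of the true biases, its optimal worst-case rate is $\rho=0.2484\ldots$, a constant given by the conformal map of an equilateral triangle. Near a solution with no zero bias, a fixed scheme multiplies the error by at most $7\rho^t$ in $t$ sweeps. For a suitable start on a network with weights $\pm1$ and $O(t^7)$ edges, no such run achieves a factor below $\rho^t/2$. After a network-dependent warm-up, the rate $\rho$ is attainable on every network.

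**Categories and Subject Descriptors:** H.2.8 [Database Applications]: Data Mining; G.1.3 [Numerical Analysis]: Numerical Linear Algebra

**General Terms:** Algorithms, Theory

**Keywords:** Trust networks, Bias, Prestige, Extrapolation, Lower bounds

## 1. INTRODUCTION

On sites such as Slashdot and Epinions, users have recorded whom they trust and whom they distrust. Some approve of nearly everyone and others of nearly no one, so a plain average of incoming scores can mislead. Mishra and Bhattacharya [16] therefore give each node two values. Its *bias* measures how far its scores exceed what their recipients deserve. Its *deserve*, or prestige, is the average score it receives after discounting for bias. They compute both by repeated sweeps over the edges, with an error that decays as $2^{-t}$.

The sweeps are the whole cost of this algorithm, so it is natural to ask how many can be saved. The standard way to save them is to extrapolate from earlier iterates, as over-relaxation, momentum, Chebyshev iteration and Anderson acceleration do. The gain depends on the spectrum of the update. If the eigenvalues filled the disc of radius $1/2$, nothing could be gained. If they lay in $[0,1/2]$, Chebyshev iteration would give the rate $0.171\ldots$.

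Neither case applies, because of a rule particular to this model: a score is discounted only when it has the same sign as its author's bias. A sweep thus selects some edges, averages over inlinks, and averages over outlinks. We show that the resulting eigenvalues, after doubling, are dense in the set of cubes of the points of an equilateral triangle. Networks with weights $\pm1$ already fill this set.

From this structure we obtain the three tight rates in Table 1. The last uses slightly less than half as many sweeps per bit of accuracy as the original bound.

| Method | Error measure | Scope | Optimal worst-case rate |
|---|---|---|---|
| Any extrapolation | Maximum, no dependence on network size | Every start | $1/2$ |
| Relaxation, fixed parameter | Weighted root mean square | Every start | $9/25$ |
| Any extrapolation | Weighted root mean square | Iterates have the true signs | $0.2484\ldots$ |

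**Table 1: Rates per sweep. The last is attained near any solution with no zero bias.**

The lower bound in the last row allows the coefficients to be chosen with full knowledge of the network. Its sign condition holds automatically for methods with bounded coefficients that start close enough to the solution. It does not cover node-dependent coefficients, or methods that evaluate the update at points with the wrong signs.

Section 2 reviews earlier work, and Section 3 defines the algorithms. Section 4 finds the eigenvalue region and proves the matching bounds. Section 5 treats starts far from the solution and the maximum error. Section 6 concludes.

## 2. RELATED WORK

The model and the rate $1/2$ are from [16]. Li et al. [15] placed the model in a family of contractive iterations, and their analysis also gives $1/2$ for it. We know of no better published rate for this iteration and no lower bound for accelerating it. Acceleration has been studied for other network scores, including personalized PageRank [4] and fitness centrality [6]. For value iteration, Goyal and Grand-Clément [10] give acceleration under reversibility and a lower bound in general, and Akian et al. [1] describe complex spectra that permit acceleration.

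For a linear iteration with a *given* spectral region, the optimal rate is classically expressed by a conformal map [8]. Faber polynomials give bounds in terms of the numerical range [2]. For normal matrices, a single starting vector is hard for all polynomials of a given degree [11]. We use all three ideas.

The region we encounter is also known. Jeong et al. [12] determined the union of the numerical ranges of products of projections. Fernandes et al. [9] determined the possible cyclic products of inner products of three unit vectors, and Lemma 2 adapts their Gram determinant argument. Those works allow arbitrary subspaces, whereas a trust network permits only averages and edge selection, with the selection dictated by its own fixed point. Our contribution is to show that trust networks nevertheless fill the region, to derive the exact rates, and to prove that the best local rate of relaxation also holds globally. The last proof uses a quadratic Lyapunov function, in the spirit of [14].

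## 3. ALGORITHMS TO ACCELERATE THE COMPUTATION

We first fix the model and the class of methods, and then describe two members of the class.

### 3.1 Definitions

Let $G$ be a directed graph with $n$ nodes, $m$ edges and weights $w_{ij}\in[-1,1]$. Write $d^o(i)$ and $d^i(j)$ for the sets of out-neighbours and in-neighbours. A *rater* is a node with an outlink, and a *bias vector* assigns a number to each rater. One *sweep* of the algorithm in [16] maps a bias vector $x$ to $T(x)$, where

$$deserve(x)_j=\frac1{|d^i(j)|}\sum_{k\in d^i(j)}w_{kj}\bigl(1-\max\{0,\,x_k\,\mathrm{sign}(w_{kj})\}\bigr),$$

$$T(x)_i=\frac1{2|d^o(i)|}\sum_{j\in d^o(i)}\bigl(w_{ij}-deserve(x)_j\bigr).$$

The true bias vector $b$ is the unique fixed point of $T$, and its entries lie in $[-1,1]$. We measure error by

$$\|x\|^2=\frac1m\sum_i|d^o(i)|\,|x_i|^2,\qquad\text{so that}\quad \|x\|\le\|x\|_\infty\le\sqrt m\,\|x\|. \tag{1}$$

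An *extrapolation* from $x^0$ is a sequence

$$x^{s+1}=x^0+\sum_{r=0}^{s}c_{s,r}\bigl(T(x^r)-x^r\bigr), \tag{2}$$

where the real numbers $c_{s,r}$ may be chosen in any way. Producing $x^t$ takes $t$ sweeps. A run $x^0,\dots,x^t$ is *sign-consistent* if one closed orthant contains $b$ and $x^0,\dots,x^{t-1}$.

### 3.2 Two accelerated schemes

The first scheme is *relaxation* with parameter $\omega$:

$$x^{t+1}=x^t+\omega\bigl(T(x^t)-x^t\bigr). \tag{3}$$

For the second, let $\Delta\subset\mathbb C$ be the closed triangle whose vertices are the cube roots of unity, and let

$$\Omega=\{\zeta^3:\zeta\in\Delta\}.$$

This is a drop-shaped region containing $-1/8$ and $1$. Since $\Delta$ is convex and contains $0$, we have $s\Omega\subseteq\Omega$ for $0\le s\le1$.

Let $\Psi$ map $\{|u|>1\}$ conformally onto the exterior of $\Delta$, fixing $\infty$ and the boundary point $1$. By the Schwarz–Christoffel formula [7], $\Psi'(u)$ is proportional to $(1-u^{-3})^{2/3}$. Integrating and using the threefold symmetry gives

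$$\Psi(u)=\frac{uF(u^{-3})}{F(1)},\qquad F(z)={}_2F_1\!\left(-\tfrac23,-\tfrac13;\tfrac23;z\right)=1+\frac z3+\frac{z^2}{45}+\frac{z^3}{162}+\cdots.$$

Gauss's summation formula gives $F(1)=2\Gamma(2/3)^2/\Gamma(1/3)$. Define $\rho\in(0,1)$ by $\Psi(\rho^{-1/3})=2^{1/3}$. Equivalently,

$$F(\rho)^3=2\rho\,F(1)^3,\qquad \rho=0.2484\ldots. \tag{4}$$

Put $\Phi=\Psi^{-1}$. The $k$th *Faber polynomial* of $\Delta$ is the polynomial part of $\Phi^k$ at infinity. By symmetry, the one of index $3t$ has the form $f_t(\zeta^3)$, with $f_t$ real and of degree exactly $t$. Set $q_t=f_t/f_t(2)$; Section 4.4 shows that $f_t(2)>0$. Expand

$$\tfrac z2\,q_t(z)=\sum_{s=0}^{t+1}\alpha_{t,s}\,q_s(z). \tag{5}$$

Comparing degrees gives $\alpha_{t,t+1}\ne0$, and putting $z=2$ gives $\sum_s\alpha_{t,s}=1$. The *Faber scheme* defines $x^{t+1}$ by

$$\sum_{s=0}^{t+1}\alpha_{t,s}\,x^s=T(x^t). \tag{6}$$

Subtracting $x^0$ from both sides shows inductively that this is an extrapolation.

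### 3.3 Running time analysis

A relaxation step takes $O(m)$ operations and stores no earlier iterates. Step $t$ of the Faber scheme takes $O(m+tn)$ operations. The numbers $\alpha_{t,s}$ do not depend on the network and can be tabulated once.

## 4. PROPERTIES OF THE ALGORITHMS

We begin by factoring a sweep and locating its eigenvalues. The error bounds and the lower bounds then follow.

### 4.1 Structure of a sweep

Give functions on the edges the inner product $\langle f,g\rangle=\frac1m\sum_e f_e\overline{g_e}$. Identify a bias vector $x$ with the function $(i,j)\mapsto x_i$, which agrees with (1). Let $O$ average over edges with the same tail, and let $P$ average over edges with the same head. Both are orthogonal projections, and the bias vectors form the range of $O$.

**OBSERVATION 1.** *For any real bias vectors $x,y$, there is a diagonal operator $W$ with entries in $[0,1]$ such that*
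$$T(x)-T(y)=\tfrac12\,OPW(x-y).$$
*On a closed orthant $\{x:\sigma_ix_i\ge0\text{ for all }i\}$, we have $T(x)=T(0)+\frac12Qx$. Here $Q$ is $OPW$ restricted to bias vectors, where $W$ equals $|w_{ij}|$ on edges with $\sigma_iw_{ij}>0$ and $0$ on the others.*

PROOF. Let $g(x)_{ij}$ equal $|w_{ij}|x_i$ if $w_{ij}x_i>0$, and $0$ otherwise. Then $deserve(x)=P(w-g(x))$ and $T(x)=\frac12O(w-Pw+Pg(x))$. Each $g(x)_{ij}$ is a nondecreasing 1-Lipschitz function of $x_i$, and is linear on each side of zero. □

We call such a $Q$ a *linearization*. The proof shows that $T$ contracts by $1/2$ in both norms in (1). It also shows that the error in deserve, weighted by indegree, is at most the error in bias. Our upper bounds therefore apply to prestige too.

**OBSERVATION 2.** *In a sign-consistent run, $x^t-b=p(Q)(x^0-b)$ for a real polynomial $p$ of degree at most $t$ with $p(2)=1$, where $Q$ is the linearization on the common orthant.*

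PROOF. On that orthant, $T(x)-x=(Q/2-I)(x-b)$. Thus (2) gives $p_0=1$ and $p_{s+1}(z)=1+(z/2-1)\sum_{r\le s}c_{s,r}p_r(z)$. □

### 4.2 The eigenvalue region

For $a\in[0,1]$, let $C_a$ be the circle $\{a^2+a(1-a)e^{\mathrm i\theta}:\theta\in\mathbb R\}$.

**LEMMA 1.** *A number $z$ with $|z|\le1$ belongs to $\Omega$ if and only if*
$$1-3|z|^{2/3}+2\,\mathrm{Re}\,z\ge0. \tag{7}$$
*Every point of $\Omega$ lies on some $C_a$.*

PROOF. Write $z=\zeta^3$ and consider the three numbers $1+2\,\mathrm{Re}(e^{2\pi\mathrm ik/3}\zeta)$, $k=0,1,2$. They are all nonnegative exactly when $\zeta\in\Delta$, and their product is the left side of (7). They sum to $3$ and each is at most $3$. So if one is negative, the other two are positive and the product is negative. This proves the first claim.

For the second, consider
$$|z-a^2|^2-a^2(1-a)^2=|z|^2-(1+2\,\mathrm{Re}\,z)a^2+2a^3.$$
This is nonnegative at $a=1$. At $a=|z|^{2/3}$ it equals $a^2(3a-1-2\,\mathrm{Re}\,z)$, which is nonpositive by (7). Hence it vanishes for some $a\in[0,1]$. □

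**LEMMA 2.** *For every linearization $Q$ and every complex bias vector $x$ of norm $1$, we have $\langle Qx,x\rangle\in\Omega$.*

PROOF. We have $\langle Qx,x\rangle=\langle Wx,Px\rangle$, and may assume that $Wx$ and $Px$ are nonzero. Let $y=Wx/\|Wx\|$ and $u=Px/\|Px\|$. Then $\langle u,x\rangle=\|Px\|$. Since $W^2\le W$, the number $\langle x,y\rangle$ is real and at least $\|Wx\|$. Hence
$$\langle Qx,x\rangle=sz,\qquad z=\langle x,y\rangle\langle y,u\rangle\langle u,x\rangle,\qquad 0<s\le1.$$
The Gram determinant of $x,y,u$ is nonnegative. Together with the AM–GM inequality, this gives
$$1+2\,\mathrm{Re}\,z\ \ge\ |\langle x,y\rangle|^2+|\langle y,u\rangle|^2+|\langle u,x\rangle|^2\ \ge\ 3|z|^{2/3}.$$
Thus $z\in\Omega$ by Lemma 1, and so $sz\in\Omega$. □

We now construct networks that approximate the circles $C_a$. Fix integers $N\ge3$ and $1\le k<D$, and put $a=k/D$ and $\kappa=D/(D+1)$. The *ring* $R(D,k,N)$ has ordinary raters $(\ell,i)$ and targets $[\ell,i]$, for $\ell\in\mathbb Z_N$ and $i\in\mathbb Z_D$, and one further rater, the *hub*. We call $\ell$ the *block*. The edges are as follows.

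- Rater $(\ell,i)$ gives $+1$ to $[\ell,i+j]$ for $0\le j<k$.
- Rater $(\ell,i)$ gives $-1$ to $[\ell+1,i+j]$ for $k\le j<D$.
- The hub gives $-1$ to every target.

The hub makes all ordinary raters positively biased. Only their positive edges are then discounted, so errors travel around the ring in one direction.

**LEMMA 3.** *In $R(D,k,N)$, ordinary raters have positive bias and the hub has negative bias. For $1\le j<N$, the linearization $Q$ on this orthant has the eigenvalue*
$$\lambda_{k,j}=\kappa\bigl(a^2+a(1-a)e^{2\pi\mathrm ij/N}\bigr).$$
*There are real unit vectors $v_{k,j}$, $1\le j\le N/2$, such that for every real polynomial $p$, the vectors $p(Q)v_{k,j}$ are orthogonal and have norms $|p(\lambda_{k,j})|$.*

PROOF. Let $\beta=a/(2D-k+1)$ and $h=(2D-k)\beta$. Then $\beta+h=a$ and $(2D+1)h=2k-k\beta$. Assign $\beta$ to the ordinary raters and $-h$ to the hub. Every target then has deserve
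$$\frac{k(1-\beta)-(D-k)-(1-h)}{D+1}=2h-1.$$
A sweep returns $\frac12\bigl((2a-1)-(2h-1)\bigr)=\beta$ at an ordinary rater and $\frac12\bigl(-1-(2h-1)\bigr)=-h$ at the hub. So this assignment is $b$.

Now let $x$ equal $x_\ell$ on block $\ell$ and $0$ at the hub, with $\sum_\ell x_\ell=0$. At a target in block $\ell$, the value of $PWx$ is $\kappa ax_\ell$. Hence $Qx$ vanishes at the hub, and
$$(Qx)_\ell=\kappa\bigl(a^2x_\ell+a(1-a)x_{\ell+1}\bigr). \tag{8}$$
With $\theta=2\pi j/N$, the vector $x_\ell=e^{\mathrm i\theta\ell}$ has eigenvalue $\lambda_{k,j}$.

Let $v_{k,j}$ be the normalization of $\cos(\theta\ell)$. The operator $p(Q)$ sends $\cos(\theta\ell)$ to $\mathrm{Re}\bigl(p(\lambda_{k,j})e^{\mathrm i\theta\ell}\bigr)$. Distinct frequencies are orthogonal. For $j<N/2$, a phase shift preserves the norm, and for $j=N/2$ the eigenvalue is real. □

**THEOREM 1.** *The closure of the set of eigenvalues of all linearizations of all trust networks is $\Omega=\bigcup_{a\in[0,1]}C_a$. The closure is the same if we allow only networks with weights $\pm1$ and no zero bias, linearized at their fixed points.*

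PROOF. By Lemma 2, every eigenvalue lies in the closed set $\Omega$. By Lemma 1, $\Omega\subseteq\bigcup_aC_a$. Letting $D,N\to\infty$ in Lemma 3 shows that every point of every $C_a$ is a limit of ring eigenvalues. □

### 4.3 Error bounds for relaxation

Eigenvalues alone do not control a run in which signs change, because $W$ then varies from sweep to sweep. For relaxation, however, the sign changes do not affect the worst-case rate.

**THEOREM 2.** *(a) For $\omega=32/25$, every network and every start, the scheme (3) satisfies*
$$\|x^t-b\|\le\frac3{\sqrt2}\left(\frac9{25}\right)^t\|x^0-b\|.$$
*(b) For every real $\omega$ and every $0<r<9/25$, there is a network with weights $\pm1$ on which, for each $t$, some start $x^0\ne b$ gives $\|x^t-b\|\ge r^t\|x^0-b\|$.*

PROOF. (a) Let $e=x^t-b$ and $e'=x^{t+1}-b$. Take $W$ from Observation 1 and put $v=(2W-I)e$, so that $\|v\|\le\|e\|$. Let $S=OPO$, which satisfies $0\le S\le I$. Then
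$$25e'=-7e+16\,OPWe=(8S-7I)e+8\,OPv.$$
Since $(OP)(OP)^*=S$, the polar decomposition gives $OPv=S^{1/2}u$ for a bias vector $u$ with $\|u\|\le\|v\|\le\|e\|$.

Take coordinates in a real orthonormal basis of bias vectors that diagonalizes $S$, with eigenvalues $s_j$. Then
$$\tfrac{25}9\,e'_j=A_je_j+B_ju_j,\qquad A_j=\frac{8s_j-7}9,\qquad B_j=\frac{8\sqrt{s_j}}9.$$
For $s\in[0,1]$ we have $8s-7+8\sqrt s\le9$ and $7-8s+8\sqrt s=9-2(2\sqrt s-1)^2\le9$. Thus $|A_j|+B_j\le1$, and convexity of the square gives
$$\left(\tfrac{25}9\,e'_j\right)^2\le|A_j|\,e_j^2+(1-|A_j|)\,u_j^2.$$
Put $\gamma_j=1/(1-|A_j|)$. Since $|A_j|\le7/9$, we have $1\le\gamma_j\le9/2$. Multiplying by $\gamma_j$ and summing,
$$\left(\tfrac{25}9\right)^2\sum_j\gamma_j(e'_j)^2\le\sum_j\gamma_je_j^2-\|e\|^2+\|u\|^2\le\sum_j\gamma_je_j^2.$$
The basis and the weights $\gamma_j$ depend only on the graph, so this inequality can be iterated. The bounds on $\gamma_j$ then give (a).

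(b) Let $p(z)=1-\omega+\omega z/2$. Since $17p(1)-8p(-1/8)=9$, one of $|p(1)|$ and $|p(-1/8)|$ is at least $9/25$. Both points belong to $\Omega$, so some ring has $|p(\lambda_{k,j})|\ge r$. By conjugation we may take $j\le N/2$. Start from $b+\delta v_{k,j}$, with $\delta>0$ small enough that the first $t$ iterates keep the signs of $b$. Then $x^t-b=\delta\,p(Q)^tv_{k,j}$, and Lemma 3 finishes the proof. □

### 4.4 Error bounds for the Faber scheme

We use two published results.

- Kövari and Pommerenke [13]: outside a compact convex set with exterior conformal map $\Phi$, the $k$th Faber polynomial differs from $\Phi^k$ by at most $1$ in modulus.
- Crouzeix and Palencia [5]: for an operator $Q$ on a finite-dimensional complex Hilbert space and a polynomial $p$, the norm $\|p(Q)\|$ is at most $1+\sqrt2$ times the maximum of $|p|$ on $\{\langle Qx,x\rangle:\|x\|=1\}$.

**LEMMA 4.** *Let $Q$ be a linearization. If (6) is run with the affine map $\tilde T(x)=b+\frac12Q(x-b)$ in place of $T$, then $\|x^t-b\|\le7\rho^t\|x^0-b\|$.*

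PROOF. Let $t\ge1$. The first result and the maximum principle give $|f_t|\le2$ on $\Omega$. At $\zeta=2^{1/3}$, the same result gives $f_t(2)\ge\rho^{-t}-1\ge\frac34\rho^{-t}$, since $\rho<1/4$. Lemma 2 and the second result now give
$$\|q_t(Q)\|\le\tfrac83(1+\sqrt2)\rho^t<7\rho^t.$$
Finally, $q_0=1$, and comparing (5) with (6) shows by induction that $x^t-b=q_t(Q)(x^0-b)$. □

**THEOREM 3.** *Suppose that no rater has zero bias and that $\|x^0-b\|\le\min_i|b_i|/(7\sqrt m)$. Then the Faber scheme is sign-consistent and, for all $t$,*
$$\|x^t-b\|\le7\rho^t\,\|x^0-b\|.$$

PROOF. Let $\tilde T$ be the affine map that agrees with $T$ on the orthant of $b$. By Lemma 4 and (1), the run on $\tilde T$ stays within $\min_i|b_i|$ of $b$ in every coordinate. It therefore stays in that orthant and coincides with the run on $T$. □

### 4.5 Proof of the lower bound

Fix $t\ge1$, and put $D=40t^2+1$ and $N=26t$. Let $G_t$ be the disjoint union of the rings $R(D,k,N)$ for $1\le k<D$. It has weights $\pm1$, no zero bias, and $O(t^7)$ edges.

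**LEMMA 5.** *If $p$ is a real polynomial of degree at most $t$ with $p(2)=1$, then $|p(\lambda_{k,j})|\ge\rho^t/2$ for some $1\le k<D$ and $1\le j\le N/2$.*

PROOF. Let $M=\max_\Omega|p|$. The function $u^{-3t}p(\Psi(u)^3)$ is analytic for $|u|>1$, including at infinity, and its boundary values have modulus at most $M$. At $u=\rho^{-1/3}$ it equals $\rho^t$. Hence $M\ge\rho^t$.

For $s,a\in[0,1]$ and real $\theta$, let
$$H(s,a,\theta)=p\bigl(s(a^2+a(1-a)e^{\mathrm i\theta})\bigr).$$
By Theorem 1 and $s\Omega\subseteq\Omega$, we have $|H|\le M$, with equality at some point where $s=1$. The function $H$ has degree at most $t$ in $s$, degree at most $2t$ in $a$, and trigonometric degree at most $t$ in $\theta$.

Markov's inequality bounds the derivative of a degree-$d$ polynomial on $[0,1]$ by $2d^2$ times its maximum modulus. Bernstein's inequality gives the factor $d$ for trigonometric polynomials [3]. Both extend to complex coefficients by rotating and taking real parts. Therefore
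$$|\partial_sH|\le2t^2M,\qquad|\partial_aH|\le8t^2M,\qquad|\partial_\theta H|\le tM.$$

Starting from the maximizer, move $s$ to $\kappa$ and $a$ to some $k/D$ with $1\le k<D$. Each move has length at most $1/D$. Then move $\theta$ by at most $2\pi/N$ to some $2\pi j/N$ with $j\not\equiv0\pmod N$. The total loss in $|H|$ is at most
$$\left(\frac{10t^2}D+\frac{2\pi t}N\right)M\le\frac M2.$$
Since $p$ is real, conjugation lets us take $1\le j\le N/2$. □

**THEOREM 4.** *There is a real unit vector $v$ on $G_t$ such that every sign-consistent extrapolation from $x^0=b+\delta v$, $\delta>0$, satisfies*
$$\|x^t-b\|\ge\tfrac12\rho^t\,\|x^0-b\|.$$
*For every $c_{\max}$ there is $\delta_0>0$ such that, when $\delta\le\delta_0$, all runs of length $t$ with $|c_{s,r}|\le c_{\max}$ are sign-consistent.*

PROOF. Consider $\sum_{k,j}\nu_{k,j}|p(\lambda_{k,j})|^2$, where $\nu$ is a probability vector and $p,k,j$ range as in Lemma 5. This expression is linear in $\nu$, which lies in a compact simplex. It is continuous and convex in $p$, which lies in an affine space. By the minimax theorem [17], the maximum over $\nu$ and the infimum over $p$ can be exchanged. Lemma 5 therefore gives a single $\nu$ for which the sum is at least $\rho^{2t}/4$ for every $p$.

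Put $v=\sum_{k,j}\sqrt{\nu_{k,j}}\,v_{k,j}$, with each $v_{k,j}$ extended by zero and normalized in $G_t$. Different rings have disjoint supports. So Lemma 3 gives $\|v\|=1$ and $\|p(Q)v\|\ge\rho^t/2$ for every such $p$. Observation 2 proves the first claim.

For the second, $\|T(x)-x\|_\infty\le\frac32\|x-b\|_\infty$ for all $x$. Induction in (2) gives
$$\|x^s-b\|_\infty\le\left(1+\tfrac32c_{\max}\right)^s\delta\,\|v\|_\infty.$$
For small $\delta$, this is below $\min_i|b_i|$ for all $s\le t$. □

The theorem also covers rules whose coefficients depend only on the residuals $T(x^r)-x^r$ up to a common scale, such as unregularized Anderson acceleration. On the affine map their coefficients do not depend on $\delta$, so their runs are sign-consistent for small $\delta$. Theorems 3 and 4 thus determine the optimal worst-case local error reduction within a factor of $14$, for every $t$.

## 5. EXTENSIONS

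Here we replace the nearby start by the zero vector, in both the upper and the lower bound. We then turn to the maximum error.

### 5.1 Reaching the rate on every network

Let $\mu$ be the least value of $|b_i|$ among the negative biases, with $\mu=1$ if there are none. Zero biases are now allowed.

**THEOREM 5.** *There is an algorithm with parameters $k$ and $t$ that starts from $0$ and uses $k+t$ sweeps. On every network with $k\ge\log_2(4/\mu)$, its output $x$ satisfies $\|x-b\|\le21\cdot2^{-k}\rho^t$.*

PROOF. Put $\eta=2^{-k}$. Perform $k$ plain sweeps from $0$ and add $2\eta$ to every coordinate. The result $y$ satisfies $\eta\le y_i-b_i\le3\eta$. Hence $y_i\ge\eta$ if $b_i\ge0$, and $y_i\le-\mu+3\eta\le-\eta$ if $b_i<0$. So one closed orthant contains both $b$ and the cube of radius $\eta$ around $y$.

Let $\tilde T$ be the affine map that agrees with $T$ on this orthant. It fixes $b$, and for any $x$,
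$$\tilde T(x)=T(y)+\frac{T\bigl(y+\xi(x-y)\bigr)-T(y)}{\xi}\qquad\text{whenever }\xi>0\text{ and }\xi\|x-y\|_\infty\le\eta.$$
Run $t$ steps of the Faber scheme on $\tilde T$ from $y$. The first computes $T(y)$, and each later step costs one sweep. Lemma 4 and $\|y-b\|\le3\eta$ give the bound. □

Accuracy $\epsilon$ therefore takes at most $0.498\log_2(1/\epsilon)+O(\log(2/\mu))$ sweeps when $\mu$ is known. If it is unknown, one can spend $\lceil\sqrt\tau\rceil$ of $\tau$ sweeps on the warm-up. On each fixed network, the error is then at most $\rho^{\tau-O(\sqrt\tau)}$ for all large $\tau$.

### 5.2 A lower bound from the zero start

**THEOREM 6.** *There is an absolute constant $c>0$ such that, for every $t\ge1$, some network with weights in $[0,1]$ and $O(t^7)$ edges has the following property. Every sign-consistent extrapolation from $0$ satisfies $\|x^t-b\|\ge c\,t^{-8}\rho^t$. This remains true if multiples of the all-ones vector may be added in (2).*

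PROOF. Modify each ring of $G_t$. Replace the ordinary raters' weights $-1$ by $0$, keeping the edges. Let the hub give weight $u_\ell$ to the targets in block $\ell$, where $u_0=a/2$ and all other $u_\ell$ are $0$.

Let $K$ be the orthant in which ordinary raters are nonnegative and hubs are nonpositive. On $K$, no hub edge is discounted. So (8) holds for every vector that is constant on blocks, whatever its hub values. Also,
$$T(0)_\ell=\frac{a-au_\ell-(1-a)u_{\ell+1}}{2(D+1)}\in\left(0,\frac1{2(D+1)}\right].$$
The affine map has the fixed point $\sum_{s\ge0}(Q/2)^sT(0)$. This vector is constant on blocks, with values in $(0,1/(D+1)]$. Every target then has deserve at least $\kappa^2a$, so the hub coordinate is at most $\frac12(a/2-\kappa^2a)<0$. This fixed point lies in the interior of $K$, and hence equals $b$.

On ring $k$, define $\hat x=\frac1N\sum_\ell x_\ell e^{-\mathrm i\theta\ell}$, where $\theta=2\pi j/N$ and $1\le j\le N/2$. Then
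$$\hat b=-\frac{a\bigl(a+(1-a)e^{\mathrm i\theta}\bigr)}{4N(D+1)(1-\lambda_{k,j}/2)}.$$
Since $D$ is odd, $|a+(1-a)e^{\mathrm i\theta}|\ge|2a-1|\ge1/D$. Thus $|\hat b|\ge1/(6ND^2(D+1))$.

All iterates are constant on blocks, and adding a constant vector does not change $\hat x$. The recursion in Observation 2 therefore gives $\hat x^t-\hat b=-p(\lambda_{k,j})\hat b$, with the same polynomial $p$ for all $k,j$. Choose $k,j$ by Lemma 5. The ordinary raters of ring $k$ own at least a fraction $1/D$ of all edges, so Parseval's identity gives
$$\|x^t-b\|\ge\frac{\rho^t}{12ND^{5/2}(D+1)}.$$
The denominator is $O(t^8)$. □

### 5.3 Maximum error

By (1), all our upper bounds hold for the maximum error with an extra factor $\sqrt m$. Some dependence on size is necessary, as the following adaptation of the usual propagation argument (see [10]) shows.

**THEOREM 7.** *For every $t\ge1$ there are a network with all weights $+1$ and a start with $\|x^0-b\|_\infty=1$ such that every extrapolation satisfies $\|x^t-b\|_\infty\ge2^{-t}/3$.*

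PROOF. Place one rater, the root, at level $0$. Each rater at a level $\ell<t$ rates $2t$ new targets. Each of these targets is also rated by $2t$ new raters at level $\ell+1$.

Here $b=0$, and $T(x)=\frac12Sx$ for $x\ge0$. The operator $S=OPO$ describes the walk that follows a random outlink and then a random inlink backwards. From any level $\ell<t$, this walk moves to level $\ell+1$ with probability at least $(2t/(2t+1))^2$.

Let $x^0_i$ be the expectation of $2^{-\tau}$, where $\tau$ is the time the walk from $i$ takes to reach level $t$. Then $\|x^0\|_\infty=1$, and $T(x^0)=x^0$ on all levels $\ell<t$. The value at the root is at least $2^{-t}(2t/(2t+1))^{2t}\ge2^{-t}/3$.

A sweep passes information across at most one level. By induction in (2), $x^s$ agrees with $x^0$ on all levels $\ell\le t-s$. So the root still has its initial value in $x^t$. □

## 6. CONCLUSIONS

The factor $1/2$ for computing bias and prestige is optimal among extrapolations if the bound must hold at every node independently of network size. In weighted root mean square it can be lowered. Relaxation with a fixed parameter has optimal worst-case rate $9/25$, valid from every start. Sign-consistent extrapolation has optimal worst-case rate $\rho=0.2484\ldots$, which a warm-up makes attainable on every network. Both constants come from the region $\Omega$, which the model's sign rule allows trust networks to fill.

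Two questions remain open. For extrapolation with coefficients bounded in terms of $t$ alone, the best rate that holds uniformly over all networks and starts lies between $\rho$ and $9/25$, and we have not determined it. We also do not know how much can be gained by letting each node choose its own coefficients.
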